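# A PRIMAL-DUAL EXTERIOR POINT METHOD WITH EXACT HESSIANS CAN FAIL ON A STRONGLY CONVEX MERIT FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract:** The convergence theorem for the primal-dual exterior point method of Igarashi and Yabe assumes uniformly positive definite Newton matrices, whereas its implementation enforces only positive definiteness. We show that the theorem does not extend to the implementation, even if the merit function is strongly convex. For any fixed parameter values with an Armijo constant below 1/2, we construct a smooth bound constrained problem in eight variables with the following property. In exact arithmetic, from almost every starting point outside a bounded set, all Newton matrices are positive definite and the primal iterates converge to an infeasible nonstationary point. The objective is strongly convex on the feasible set, and its negative curvature elsewhere is arbitrarily small. The cause is the box rule for the multipliers, and such a problem still exists when the box is contracted toward the primal multiplier estimate by any fixed positive factor. We also prove that resetting the multipliers after short steps restores finite termination of the inner iteration, provided that the primal merit function is strongly convex and the modified Hessians are bounded.

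**Key words:** *nonlinear optimization, primal-dual exterior point method, inertia correction, global convergence, counterexample*

**Mathematics Subject Classification:** *65K05, 90C30*

---

## 1 Introduction

We study a Newton-type method for the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad g(x)=0,\ x\ge 0, \tag{1.1}$$

in which $f:\mathbf R^n\to\mathbf R$ and $g:\mathbf R^n\to\mathbf R^m$ are of class $C^2$.

Exterior point methods allow the iterates to violate the bounds, which makes them attractive for warm starts. Yamashita and Tanabe [11] replaced the bounds by a smoothed $l_1$ penalty and applied Newton's method to the resulting primal-dual conditions. Igarashi and Yabe [5] added a quadratic penalty for the equations, in the manner of Forsgren and Gill [3] and Yamashita and Yabe [12], and obtained a differentiable merit function. In their inner iteration, the primal step is damped by Armijo's rule, while each multiplier of a bound takes as much of its Newton step as a fixed box permits.

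The convergence theorem of [5] requires the Newton matrices to be uniformly positive definite. The experiments in [5] use the exact Hessian with the inertia correction of Wächter and Biegler [10], which leaves a positive definite matrix unchanged however small its least eigenvalue is. It is natural to ask whether the theorem extends to this implementation, at least when the merit function is strongly convex.

Several failures of line search methods are known. Wächter and Biegler [9] showed that a class of interior point methods can stall because linearized constraints conflict with the bounds. Leyffer [7] gave a counterexample for a penalty interior point method for complementarity constraints. Byrd, Marazzi and Nocedal [1] analyzed convergence of Newton iterations to singular nonstationary points.

The examples closest to ours are those of Mascarenhas [8] and Jarre and Toint [6]. There, Newton's method with Wolfe or exact line searches converges to a nonstationary point along a specially constructed sequence, and in [6] the function is strictly convex. These examples need the Hessian of the minimized function to degenerate, so they say nothing about strongly convex functions. On the positive side, Fountoulakis and Gondzio [4], building on Chan, Golub and Mulet [2], studied an iteration that agrees with that of [5] when $m=0$. They proved global convergence when $f$ itself is strongly convex on the whole space.

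We answer the question in the negative (Theorem 3.6). In our example the merit function is strongly convex, so the ordinary Newton method with Armijo's rule minimizes it from every starting point. The primal-dual method fails from almost every starting point outside a bounded set. To our knowledge, this is the first example in which the projection of the multipliers causes false convergence. The function $f$ depends on the parameters of the algorithm, and the Armijo constant is assumed to be below $1/2$, as it is in the experiments of [5].

Section 2 describes the algorithm and gives two elementary lemmas. The example is constructed in Section 3. Section 4 presents a modification that removes this kind of failure.

## 2 Preliminaries

We fix $\rho,\mu,\sigma>0$ and omit them from the notation. The symbol $\|\cdot\|$ denotes the Euclidean norm, and $B(x,t)$ is the open ball with center $x$ and radius $t$. For $t\in\mathbf R$, put

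$$u(t)=\sqrt{t^2+\mu^2},\qquad h(t)=\frac{u(t)-t}{2},$$

$$\lambda(t)=-\rho h'(t)=\frac\rho2\Big(1-\frac{t}{u(t)}\Big),\qquad c(t)=\rho h''(t)=\frac{\rho\mu^2}{2u(t)^3}.$$

Thus $0<\lambda(t)<\rho$. For a vector $x$, we define $\lambda(x)$ componentwise and call it the primal multiplier estimate. The primal and primal-dual merit functions of [5] are

$$F_0(x)=f(x)+\rho\sum_{i=1}^n h(x_i)+\frac1{2\mu}\|g(x)\|^2,\qquad F(x,y)=F_0(x)+\frac\sigma2\|g(x)+\mu y\|^2 .$$

Let $w=(x,y,z)$ and $L(w)=f(x)-y^Tg(x)-z^Tx$, and let $A(x)$ be the Jacobian matrix of $g$. A shifted KKT (SKKT) point is a zero of

$$r(w)=\begin{pmatrix}\nabla f(x)-A(x)^Ty-z\\ g(x)+\mu y\\ \operatorname{diag}(u(x_i))\,(z-\lambda(x))\end{pmatrix}.$$

The outer iteration of [5] decreases $\mu$ only after the inner iteration has brought $\|r(w)\|$ below a tolerance. If the inner iteration does not stop, the whole method therefore fails.

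For $0\le\zeta\le\rho$, define

$$D(t,\zeta)=\frac{\rho}{2u(t)}+\frac{t(\zeta-\rho/2)}{u(t)^2}=c(t)+\frac{t(\zeta-\lambda(t))}{u(t)^2}, \tag{2.1}$$

and write $D(x,z)=\operatorname{diag}(D(x_i,z_i))$. Given a symmetric matrix $G_k$, the Newton matrix is

$$Q_k=G_k+D(x_k,z_k)+\frac1\mu A(x_k)^TA(x_k).$$

By [5, (3.6)–(3.8)], the search direction is determined by

$$\begin{aligned}Q_k\Delta x_k&=-\nabla F_0(x_k),\\ A(x_k)\Delta x_k+\mu\Delta y_k&=-g(x_k)-\mu y_k,\\ z_k+\Delta z_k&=\lambda(x_k)-D(x_k,z_k)\Delta x_k.\end{aligned} \tag{2.2}$$

The derivative of $F$ along $(\Delta x_k,\Delta y_k)$ equals $-N_k$, where

$$N_k=\Delta x_k^TQ_k\Delta x_k+\sigma\|g(x_k)+\mu y_k\|^2 .$$

To see whether a tighter safeguard on $z$ would help, we introduce a parameter $\tau\in[0,1]$ and the interval

$$I_\tau(t)=\big[(1-\tau)\lambda(t),\ (1-\tau)\lambda(t)+\tau\rho\big].$$

This is $[0,\rho]$ contracted toward $\lambda(t)$ by the factor $\tau$.

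**Algorithm LS($\tau$)**

**Step 0.** (Initialize) Choose $w_0$ with $z_0\in[0,\rho]^n$, a tolerance $\varepsilon'>0$ and $\beta,\varepsilon_0\in(0,1)$. Put $k=0$.

**Step 1.** (Termination) Stop if $\|r(w_k)\|\le\varepsilon'$.

**Step 2.** (Direction) Take $G_k=\nabla_x^2L(w_k)$ if this makes $Q_k$ positive definite, and otherwise take any symmetric $G_k$ that does. Solve (2.2).

**Step 3.** (Step size) Let $\alpha_k$ be the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ such that

$$F(x_k+\alpha\Delta x_k,\,y_k+\alpha\Delta y_k)\le F(x_k,y_k)-\varepsilon_0\alpha N_k. \tag{2.3}$$

**Step 4.** (Update) Put $x_{k+1}=x_k+\alpha_k\Delta x_k$ and $y_{k+1}=y_k+\alpha_k\Delta y_k$. Let $(z_{k+1})_i$ be the projection of $(z_k+\Delta z_k)_i$ onto $I_\tau((x_{k+1})_i)$. Increase $k$ by one and return to Step 1. □

For $\tau=1$, Step 4 is the box rule [5, (3.14)], and Step 2 covers the inertia correction used in [5, Section 4]. The known convergence result is the following.

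**Theorem 2.1** ([5, Theorem 3.7]). *Let $\tau=1$. Suppose that $\{x_k\}$ and $\{G_k\}$ are bounded and that $\{Q_k\}$ is uniformly positive definite. Then an infinite sequence $\{w_k\}$ has accumulation points, and all of them are SKKT points. Hence the algorithm stops for every $\varepsilon'>0$.*

We need three more scalar functions:

$$\theta(t)=\frac{2u(t)^2}{u(t)-|t|},\qquad a(t)=\frac{\tau\lambda(t)\,t}{u(t)^2},\qquad d(t)=\frac{\tau\rho\,t}{u(t)^2}.$$

Let $s\in\{+1,-1\}^n$. We say that $(x,z)$ *has pattern $s$* if $z_i$ is the left endpoint of $I_\tau(x_i)$ when $s_i=+1$, and the right endpoint when $s_i=-1$. In this case (2.1) gives

$$D(x_i,z_i)=\begin{cases}c(x_i)-a(x_i),& s_i=+1,\\ c(x_i)-a(x_i)+d(x_i),& s_i=-1.\end{cases} \tag{2.4}$$

A vector $\Delta x$ is *long at $x$ with signs $s$* if $s_i\Delta x_i>\theta(x_i)$ for all $i$. The first lemma shows that a long direction fixes the next pattern, whatever the step size is.

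**Lemma 2.2.** *If $\Delta x_k$ is long at $x_k$ with signs $s$, then $(x_{k+1},z_{k+1})$ has pattern $s$.*

*Proof.* By (2.1),

$$\rho/\theta(t)\le D(t,\zeta)\le\rho/u(t)\qquad(0\le\zeta\le\rho). \tag{2.5}$$

Since $0<\lambda<\rho$, the last equation of (2.2) gives $(z_k+\Delta z_k)_i<0$ if $s_i=+1$, and $(z_k+\Delta z_k)_i>\rho$ if $s_i=-1$. □

The first assertion of the next lemma is a case of the classical Finsler–Debreu lemma.

**Lemma 2.3.** *Let $\|v\|=1$ and $\Pi=I-vv^T$. Let $S$ be symmetric with $v^TSv>0$, and suppose that $v^Tp=v^Tp'=v^TSp=0$. Then $M\Pi+S$ is positive definite for large $M$, and $(M\Pi+S)^{-1}(Mp+p')\to p$ as $M\to\infty$.*

*Proof.* In the decomposition $\mathbf Rv\oplus v^\perp$, the Schur complement of the entry $v^TSv$ is $MI+O(1)$. This proves positive definiteness. The difference between $(M\Pi+S)^{-1}(Mp+p')$ and $p$ solves the system with the fixed right-hand side $p'-Sp\in v^\perp$. Its component in $v^\perp$ is therefore $O(1/M)$, and its component along $v$ is a fixed linear function of that component. □

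## 3 Counterexample and Its Analysis

In this section $n=8$ and there are no equality constraints, so that $F=F_0$. One may equivalently take $g\equiv0$ and $y_0=0$. We fix

$$\tau\in(0,1],\quad \beta\in(0,1),\quad \varepsilon_0\in(0,1/2),\quad \delta\in(0,1),\quad K\ge\varepsilon',$$

and put $K'=(1+1/\mu)K$. Since $\nabla F_0=(\nabla f-z)+(z-\lambda(x))$ and $u\ge\mu$, we have

$$\|\nabla F_0(x)\|>K'\ \Longrightarrow\ \|r(w)\|>K. \tag{3.1}$$

All Newton matrices in this section are formed with the exact Hessian. We will show that they are positive definite, so Step 2 never modifies them.

The variables are split into two blocks of four. In one pattern, the Newton matrix of a block is nearly singular, and its direction is so large that the step size must be tiny. This direction moves the multipliers to a harmless pattern, but the next direction moves them back. Two blocks in opposite phases then force a tiny step at every iteration. Section 3.1 constructs a block, Section 3.2 combines two blocks into a trap, and Section 3.3 leads distant starting points into the trap.

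### 3.1 A block of four variables

Choose $R\ge K+1$ with $c(R)\le\delta$. Since $a(R)>0$, we can then choose $\nu>1$ with $\nu^2a(R)+a(-R)>0$. Define

$$\bar\xi=R(1,-1,1,-1)^T,\qquad v=\frac{(\nu,1,-\nu,-1)^T}{\sqrt{2\nu^2+2}},\qquad p=(\theta(R)+1)(1,\nu,1,\nu)^T,$$

$$S_0=\operatorname{diag}(a(\bar\xi_i)),\qquad S_1=d(R)\operatorname{diag}(1,-1,0,0),\qquad S_2=d(R)\operatorname{diag}(0,0,1,-1),$$

and $\Pi=I-vv^T$. Direct calculation gives $v^Tp=v^T\lambda(\bar\xi)=0$ and $v^TS_jp=0$ for $j=0,1,2$. Moreover,

$$\kappa:=v^TS_0v=\frac{\nu^2a(R)+a(-R)}{\nu^2+1}>0,\qquad v^TS_1v=v^TS_2v=\frac{d(R)(\nu^2-1)}{2\nu^2+2}>0 .$$

Every entry of $p$ exceeds $\theta(R)$, and $\theta(-R)=\theta(R)>R$. By Lemma 2.3, we can fix $M$ so large that the following hold.

- **(M1)** $M\Pi+S_j$ is positive definite for $j=0,1,2$.
- **(M2)** Every entry of $(M\Pi+S_j)^{-1}Mp$ exceeds $\theta(R)$ for $j=1,2$.
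- **(M3)** $\xi^*:=\bar\xi+(M\Pi+S_0)^{-1}(Mp-\lambda(\bar\xi))>0$.
- **(M4)** $M\|p\|>K'$.

Let $\Psi:\mathbf R^4\to\mathbf R$ be the separable function with $\Psi(\bar\xi)=0$, $\nabla\Psi(\bar\xi)=0$ and $\nabla^2\Psi(\xi)=\operatorname{diag}(a(\xi_i))$. We put

$$\Gamma(\xi)=v^T\nabla\Psi(\xi),\qquad \Phi(\xi)=\frac M2\|\Pi(\xi-\bar\xi)\|^2-Mp^T(\xi-\bar\xi)+\Psi(\xi)+\frac{\Gamma(\xi)^6}{30}.$$

Then

$$\Gamma(\bar\xi)=0,\quad v^T\nabla\Gamma(\bar\xi)=\kappa,\quad \nabla\Phi(\bar\xi)=-Mp,\quad \nabla^2\Phi(\bar\xi)=M\Pi+S_0 .$$

Consider the objective $\Phi(\xi)-\rho\sum_ih(\xi_i)$, whose merit function is $\Phi$, and the patterns

$$s^0=(+,+,+,+),\qquad s^1=(-,-,+,+),\qquad s^2=(+,+,-,-).$$

The term $-a$ in (2.4) cancels $\nabla^2\Psi$. Hence the Newton matrices in these patterns are

$$\begin{aligned}Q^0(\xi)&=M\Pi+\Gamma^4E,\qquad E=\nabla\Gamma\nabla\Gamma^T+\tfrac15\Gamma\nabla^2\Gamma,\\ Q^1(\xi)&=Q^0(\xi)+\operatorname{diag}(d(\xi_1),d(\xi_2),0,0),\\ Q^2(\xi)&=Q^0(\xi)+\operatorname{diag}(0,0,d(\xi_3),d(\xi_4)).\end{aligned}$$

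The following lemma describes the directions $\Delta^j(\xi)=-Q^j(\xi)^{-1}\nabla\Phi(\xi)$.

**Lemma 3.1.** *There are constants $C,\bar\alpha>0$ and an open ball $O$ centered at $\bar\xi$, on which $|\Gamma|\le1$ and $v^T\nabla\Gamma>0$, such that the following hold for $\xi\in O$.*

(i) *For $j=1,2$, the matrix $Q^j$ is positive definite, $\|\Delta^j\|\le C$, and $\Delta^j$ is long at $\xi$ with signs $s^0$.*

(ii) *If $\Gamma(\xi)\ne0$, then $Q^0$ is positive definite, $\Delta^0$ is long at $\xi$ with signs $s^1$ or $s^2$, and*

$$\|\Pi\Delta^0\|\le C,\qquad \|\Delta^0\|\le C|\Gamma|^{-3},\qquad -\nabla\Phi^T\Delta^0\ge\Gamma^{-2}/C .$$

(iii) *For $0<\alpha\le\bar\alpha$, the maps $\xi\mapsto\xi+\alpha\Delta^j(\xi)$ have nonsingular Jacobian matrices. For $j=0$ this is asserted where $\Gamma\neq0$.*

*Proof.* (i) Since $d$ is odd, $Q^j(\bar\xi)=M\Pi+S_j$ for $j=1,2$. The claim follows from (M1), (M2) and continuity.

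(ii) We have $v^TE(\bar\xi)v=\kappa^2$. The block of $Q^0$ on $v^\perp$ is $MI+O(\Gamma^4)$, and its Schur complement is $\Gamma^4(v^TEv+O(\Gamma^4))$. So $Q^0$ is positive definite near $\bar\xi$ when $\Gamma\ne0$.

Write

$$\Delta^0=\omega\,\Gamma^{-3}v+\eta,\qquad \omega\in\mathbf R,\quad \eta\in v^\perp. \tag{3.2}$$

Since $v^T\nabla\Phi=\Gamma(1+\frac15\Gamma^4v^T\nabla\Gamma)$, the Newton equation is equivalent for $\Gamma\neq0$ to

$$\begin{aligned}\omega\,v^TEv+\Gamma^3v^TE\eta&=-1-\tfrac15\Gamma^4v^T\nabla\Gamma,\\ M\eta+\omega\Gamma\,\Pi Ev+\Gamma^4\Pi E\eta&=-\Pi\nabla\Phi .\end{aligned}$$

This linear system for $(\omega,\eta)$ has smooth coefficients and is nonsingular at $\bar\xi$. Thus $\omega$ and $\eta$ are smooth in a full neighborhood of $\bar\xi$, and $\omega(\bar\xi)=-\kappa^{-2}$. The two norm bounds follow. Also,

$$-\nabla\Phi^T\Delta^0=(\kappa^{-2}+o(1))\,\Gamma^{-2}\qquad(\xi\to\bar\xi).$$

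No entry of $v$ is zero, so the first term of (3.2) is arbitrarily large in every coordinate when $O$ is small. Hence $\Delta^0$ is long with the signs of $v$ or of $-v$, which are $s^2$ and $s^1$.

(iii) For $j=1,2$, the direction $\Delta^j$ is smooth, and the claim is clear. For $j=0$, let $\eta'$ be the Jacobian matrix of $\eta$. By (3.2), the Jacobian determinant equals

$$\det(I+\alpha\eta')\Big(1+\alpha\Gamma^{-4}(\Gamma\nabla\omega-3\omega\nabla\Gamma)^T(I+\alpha\eta')^{-1}v\Big).$$

The quantity $(\Gamma\nabla\omega-3\omega\nabla\Gamma)^T(I+\alpha\eta')^{-1}v$ is continuous and equals $3/\kappa$ at $(\xi,\alpha)=(\bar\xi,0)$. So the determinant is positive if $O$ and $\bar\alpha$ are small. □

### 3.2 A trap formed by two blocks

Write $x=(\xi,\xi')\in\mathbf R^8$, $\bar x=(\bar\xi,\bar\xi)$ and $x^*=(\xi^*,\xi^*)$. Define

$$f_0(x)=\Phi(\xi)+\Phi(\xi')-\rho\sum_{i=1}^8h(x_i).$$

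Let $q_0$ be the second order Taylor polynomial of $f_0$ at $\bar x$, and put $q=q_0+\frac12c(R)\|x-\bar x\|^2$. The Hessian of $q$ is

$$H=\operatorname{diag}(M\Pi+S_0,\ M\Pi+S_0)\succ0 .$$

Each block of $\nabla q(\bar x)$ equals $-Mp+\lambda(\bar\xi)$. By (M3), the minimizer of $q$ is $x^*>0$.

Fix a smooth nonincreasing function $\chi$ with $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[2,\infty)$, and put

$$J(x)=\int_0^{\|x\|}t\chi(t)\,dt .$$

Then $J=\|x\|^2/2$ for $\|x\|\le1$, the function $J$ is constant for $\|x\|\ge2$, and $0\le J\le\min\{2,\|x\|^2/2\}$. The eigenvalues of $\nabla^2J$ are $\chi(t)$ and $\chi(t)+t\chi'(t)$ with $t=\|x\|$, so $\nabla^2J\preceq I$.

We first extend $f_0$ from a neighborhood of $\bar x$ so that the merit function becomes strongly convex.

**Lemma 3.2.** *There are $\delta_0\in(0,\delta/2]$ and $f_1\in C^\infty(\mathbf R^8)$ such that $f_1=f_0$ on $B(\bar x,\delta_0)$ and $f_1-q$ is constant outside $B_0:=B(\bar x,2\delta_0)$. Moreover, $\nabla^2f_1\succeq-\delta I$ everywhere, and $F_1:=f_1+\rho\sum_ih(x_i)$ is strongly convex.*

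*Proof.* Put

$$f_1=q-c(R)\delta_0^2\,J\Big(\frac{x-\bar x}{\delta_0}\Big)+\chi\Big(\frac{\|x-\bar x\|}{\delta_0}\Big)(f_0-q_0).$$

The first two claims are immediate. Since $f_0-q_0$ vanishes at $\bar x$ together with its first and second derivatives, the Hessian of the last term is $O(\delta_0)$. Hence on $B_0$,

$$\nabla^2f_1\succeq H-c(R)I-O(\delta_0)I,\qquad c(x_i)=c(R)+O(\delta_0).$$

Outside $B_0$ we have $\nabla^2f_1=H$. For small $\delta_0$, it follows that $\nabla^2f_1\succeq-c(R)I\succeq-\delta I$ and $\nabla^2F_1\succeq H/2$. □

We call a pattern *mixed* if it is $(s^0,s^j)$ or $(s^j,s^0)$ with $j\in\{1,2\}$. The next lemma is the main step of the construction.

**Lemma 3.3.** *There are an open neighborhood $\Omega\subset B(\bar x,\delta_0)$ of $\bar x$ and a Borel set $Z\subset\Omega$ of Lebesgue measure zero with the following property. Let $f$ be any smooth function with bounded Hessian such that $f\ge f_1$ on $\mathbf R^8$ and $f=f_1$ on $B_0$. Suppose that an iterate of Algorithm LS($\tau$) has a mixed pattern and that its primal part lies in $\Omega\setminus Z$. Then, from this iterate on, $Q_k$ is positive definite, $x_k\in\Omega$ and $\|\nabla F_0(x_k)\|>K'$. Furthermore, $\sum_k\alpha_k<\infty$ and $\{x_k\}$ converges.*

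*Proof.* We first define $\Omega$. Let $\mathcal V$ be the span of $(v,0)$ and $(0,v)$, and let $P$ be the orthogonal projector onto $\mathcal V^\perp$. Put

$$\bar F(x)=\min_{x'\in x+\mathcal V}F_1(x'),\qquad W=F_1-\bar F\ge0,\qquad V(x)=\|P(x-\bar x)\|+2C\,W(x).$$

The function $\bar F$ depends only on $Px$. It is finite and convex, and hence Lipschitz continuous on bounded sets. So there is a constant $C_1$ such that

$$\bar F(x+\alpha\Delta x)\ge\bar F(x)-C_1\alpha\qquad\text{if } x\in B_0,\ \|P\Delta x\|\le2C,\ 0\le\alpha\le1. \tag{3.3}$$

The gradient $\nabla F_1(\bar x)=-M(p,p)$ is orthogonal to $\mathcal V$, so $\bar x$ is the unique minimizer of $F_1$ on $\bar x+\mathcal V$. Thus the continuous function $V$ vanishes only at $\bar x$. On a sublevel set of $V$, both $Px$ and $W$ are bounded, and hence so is $F_1$. These sublevel sets are therefore compact, and they shrink to $\{\bar x\}$.

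Choose $t\in(0,2C\bar\alpha]$ so small that the closure of $\Omega=\{V<t\}$ lies in $(O\times O)\cap B(\bar x,\delta_0)$, and that on this closure

$$\|\nabla F_1\|>K',\qquad \max\{\Gamma(\xi)^2,\Gamma(\xi')^2\}\le\frac{\varepsilon_0}{C(C_1+1)}. \tag{3.4}$$

This is possible by (M4) and $\Gamma(\bar\xi)=0$.

Next we analyze one iteration. Let $x_k\in\Omega$ and let $(x_k,z_k)$ have a mixed pattern. Denote by $\Gamma_k$ the value of $\Gamma$ on the block with pattern $s^0$, and suppose that $\Gamma_k\ne0$. The Newton system splits into the two blocks. By Lemmas 3.1 and 2.2, the matrix $Q_k$ is positive definite, and the next pattern is mixed with the roles of the blocks exchanged. Moreover, $\|P\Delta x_k\|\le2C$. Both blocks contribute nonnegative terms to $N_k$, so (3.4) gives

$$\varepsilon_0N_k\ge\varepsilon_0\Gamma_k^{-2}/C\ge C_1+1 .$$

Since $F_0\ge F_1$ with equality at $x_k$, it follows from (2.3) and (3.3) that

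$$W(x_{k+1})\le W(x_k)-\alpha_k. \tag{3.5}$$

The first term of $V$ increases by at most $2C\alpha_k$. Hence $V(x_{k+1})\le V(x_k)$ and $x_{k+1}\in\Omega$. Also $\alpha_k\le W(x_k)\le\bar\alpha$.

This argument can be repeated as long as $\Gamma_k\ne0$, and we now remove the points for which this condition ever fails. For a mixed pattern $s$, let $Z_s$ be the set of $x\in\Omega$ at which $\Gamma$ vanishes on the block with pattern $s^0$. It is a null set, because $\nabla\Gamma\ne0$ on $O$. For every $s$ and every $l$ with $\beta^l\le\bar\alpha$, consider the primal update with pattern $s$ and step size $\beta^l$. By Lemma 3.1(iii), it is a local diffeomorphism on $\Omega\setminus Z_s$, so preimages of Borel null sets under it are Borel null sets.

Let $Z$ consist of the points that are sent into some $Z_s$ by a finite, possibly empty, composition of these maps. There are countably many compositions, so $Z$ is a Borel null set. Neither $\Omega$ nor $Z$ depends on $f$. If we start in $\Omega\setminus Z$, induction gives $\Gamma_k\ne0$ and $x_k\in\Omega$ for all later $k$. Summing (3.5), we obtain $\sum_k\alpha_k<\infty$. In particular, $\{Px_k\}$ converges.

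It remains to prove that $\{x_k\}$ converges. If $C_2$ bounds $\|\nabla^2F_0\|$, the usual estimate for backtracking and Lemma 3.1 yield

$$\alpha_k\ge\min\Big\{1,\frac{2\beta(1-\varepsilon_0)N_k}{C_2\|\Delta x_k\|^2}\Big\}\ge\min\Big\{1,\frac{\beta(1-\varepsilon_0)}{C_2C^3}\,\Gamma_k^4\Big\}.$$

Thus $\Gamma_k\to0$. Each block has pattern $s^0$ at every second iteration and moves by at most $C\alpha_k$ at the other iterations. So $\Gamma$ tends to zero on both blocks along the whole sequence. The map $\xi\mapsto(\Pi\xi,\Gamma(\xi))$ is injective on the ball $O$, because $v^T\nabla\Gamma>0$ there. Hence $\{x_k\}$ has only one accumulation point. □

### 3.3 Failure of global convergence of Algorithm LS

We now add convex terms to $f_1$. The first iteration will move any distant point close to a fixed point $\hat x$, and the second will enter $\Omega$ with a mixed pattern. We begin with the second iteration.

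Choose $T_0$ such that $B(\bar x,T_0)$ contains $B_0$ and $x^*$. Choose $\ell\ge8T_0$ with $(1/\beta-1)\ell>T_0$, and put

$$\hat s=(s^0,s^1),\qquad e=\hat s/\sqrt8,\qquad \hat x=\bar x-\ell e .$$

Fix an integer $j\ge1$ such that $\beta^{-j}\ell e$ is long at $\hat x$ with signs $\hat s$. Let $\varphi_1,\varphi_2$ be smooth convex functions on $\mathbf R$ that vanish on $(-\infty,T_0]$, are affine for large arguments, and satisfy

$$\varphi_1'(2T_0)=1,\quad \varphi_1'(\ell)=\frac32,\quad \varphi_1''(\ell)=\frac{3\beta^j}{2\ell},\quad \varphi_2((1/\beta-1)\ell)>\varphi_1(\ell).$$

Such functions are obtained by integrating suitable smooth nondecreasing functions. Define the nonnegative convex function

$$\varphi(x)=\varphi_1(\|x-\bar x\|)+\varphi_2(e^T(x-\bar x)).$$

Its second term vanishes near $\hat x$. Therefore

$$\varphi(\hat x)\ge\ell-2T_0\ge\frac{3\ell}4,\qquad \nabla\varphi(\hat x)=-\frac32e,\qquad \nabla^2\varphi(\hat x)=\frac3{2\ell}\big(\beta^jee^T+I-ee^T\big). \tag{3.6}$$

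Choose $\delta_1>0$ such that $\varphi>0$ and $\nabla^2\varphi\succ0$ on the closure of $B(\hat x,2\delta_1)$. For $b\in\mathbf R^8$, put

$$\varphi_b(x)=\varphi(x)+\chi(\|x-\hat x\|/\delta_1)\,b^T(x-\hat x).$$

For small $b$, this function is still convex and nonnegative, and it vanishes on $B(\bar x,T_0)$. The parameter $b$ will be used to avoid the null set $Z$.

**Lemma 3.4.** *There are $\Lambda,b_0>0$ and $\delta_2\in(0,\delta_1)$ with the following property. Let $f=f_1+\Lambda\varphi_b$ with $\|b\|\le b_0$, and let $\|x-\hat x\|\le\delta_2$ and $z\in[0,\rho]^8$. Then the Newton matrix $Q$ at $(x,z)$ is positive definite, $\|\nabla F_0(x)\|>K'$, and the direction $\Delta x$ is long with signs $\hat s$. The step size is $\beta^j$, and $x+\beta^j\Delta x\in\Omega$. For fixed $(x,z)$, this point is an injective affine function of $b$.*

*Proof.* Let $(1/\Lambda,b,x)\to(0,0,\hat x)$. Then $F_0/\Lambda\to\varphi$ in $C^2$ on bounded sets, and $Q/\Lambda\to\nabla^2\varphi(\hat x)$ uniformly in $z$. By (3.6), $\Delta x\to\beta^{-j}\ell e$. The trial points with step sizes $\beta^j$ and $\beta^{j-1}$ therefore tend to $\bar x$ and $\bar x+(1/\beta-1)\ell e$, respectively. Since $\varepsilon_0<1/2$, we have the strict inequalities

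$$\varphi(\bar x)-\varphi(\hat x)\le-\frac{3\ell}4<\varepsilon_0\nabla\varphi(\hat x)^T(\bar x-\hat x),\qquad \varphi(\bar x+(1/\beta-1)\ell e)>\varphi(\hat x).$$

Sufficiently close to the limit, the step size $\beta^j$ thus satisfies (2.3), while $\beta^{j-1}$ increases $F_0$. By convexity, every larger step size increases $F_0$ too. The assertions about $Q$, $\nabla F_0$, the signs and $\Omega$ follow from the same limits.

On $B(\hat x,\delta_1)$, the parameter $b$ adds $\Lambda b$ to the gradient and does not affect $Q$. So it shifts the new point by $-\beta^j\Lambda Q^{-1}b$. □

We turn to the first iteration. Choose $T_1$ such that $B(\hat x,T_1)$ contains $B(\bar x,T_0)$ and $B(\hat x,2\delta_1)$. The function

$$\Xi(x)=\frac12\|x-\hat x\|^2-T_1^2\,J\Big(\frac{x-\hat x}{T_1}\Big)$$

is convex and nonnegative, and it vanishes on $B(\hat x,T_1)$. Our objective function is

$$f=f_1+\Lambda\varphi_b+\Lambda'\,\Xi. \tag{3.7}$$

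**Lemma 3.5.** *There are $\Lambda',T_2>0$ such that the following holds for (3.7) whenever $\|b\|\le b_0$, $\|x_0-\hat x\|\ge T_2$ and $z_0\in[0,\rho]^8$. The matrix $Q_0$ is positive definite, $\|\nabla F_0(x_0)\|>K'$, $\alpha_0=1$ and $\|x_1-\hat x\|\le\delta_2$. The iterate $(x_1,z_1)$ is continuous in $(x_0,z_0)$ and independent of $b$.*

*Proof.* Fix $\varepsilon_1\in(\varepsilon_0,1/2)$. Choose $T_2>\max\{1,2T_1\}$ such that

$$t^2/2-2T_1^2\ge\varepsilon_1(t+\delta_2)^2\qquad\text{for } t\ge T_2 .$$

Put $t=\|x_0-\hat x\|$, $\tilde f=f_1+\Lambda\varphi_b$ and $\tilde Q=\nabla^2\tilde f(x_0)+D(x_0,z_0)$. All bounds below are uniform in $x_0,z_0$ and $b$. The matrix $\tilde Q$ is bounded and $Q_0=\Lambda'I+\tilde Q$, so $Q_0$ is positive definite for large $\Lambda'$. Moreover,

$$x_0+\Delta x_0-\hat x=Q_0^{-1}\big[\tilde Q(x_0-\hat x)-\nabla\tilde f(x_0)+\lambda(x_0)\big].$$

We check that the bracket is bounded.

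- The function $f_1$ is quadratic outside a ball, and a quadratic function contributes a constant vector.
- The term with $\varphi_1$ has a bounded gradient, and its Hessian is $O(1/\|x\|)$ at infinity.
- The term with $\varphi_2$ has a bounded gradient. Its Hessian is a multiple of $ee^T$ and is supported where $e^Tx$ is bounded.
- The function $\varphi_b-\varphi$ has compact support.
- The vectors $\lambda(x_0)$ and $D(x_0,z_0)(x_0-\hat x)$ are bounded, the latter by (2.5).

Hence $\|x_0+\Delta x_0-\hat x\|\le\delta_2$ for large $\Lambda'$. The function $\tilde f+\rho\sum_ih(x_i)$ is bounded below on $\mathbf R^8$ and bounded above near $\hat x$. So there is a constant $C_3$, independent of $\Lambda'$, with

$$F_0(x_0)-F_0(x_0+\Delta x_0)\ge\Lambda'(t^2/2-2T_1^2)-C_3\ge(\varepsilon_1\Lambda'-C_3)(t+\delta_2)^2,$$

$$N_0\le(\Lambda'+C_3)(t+\delta_2)^2,\qquad \|\nabla F_0(x_0)\|=\|Q_0\Delta x_0\|\ge(\Lambda'-C_3)(T_2-\delta_2).$$

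For large $\Lambda'$, the unit step satisfies (2.3) and $\|\nabla F_0(x_0)\|>K'$. The last assertion follows from (2.2) and Step 4, since $f$ does not depend on $b$ near $x_0$. □

We can now prove the main theorem.

**Theorem 3.6.** *Let $\rho,\mu>0$, $\tau\in(0,1]$, $\beta\in(0,1)$, $\varepsilon_0\in(0,1/2)$, $\delta\in(0,1)$ and $K\ge\varepsilon'>0$ be given. Let $\pi$ be a $\sigma$-finite Borel measure on $\mathbf R^8\times[0,\rho]^8$. Then there are a function $f\in C^\infty(\mathbf R^8)$ with bounded Hessian, a number $T$, and a ball $B_0$ of radius at most $\delta$ at distance at least $K$ from $\{x\ge0\}$, such that the following hold for problem* (1.1) *without equality constraints.*

(i) *The merit function $F_0$ is strongly convex on $\mathbf R^8$.*

(ii) *We have $\nabla^2f\succeq-\delta I$ everywhere, and $\nabla^2f$ is uniformly positive definite outside $B_0$. The problem has a unique solution, and this solution is strictly positive.*

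(iii) *For $\pi$-almost every $(x_0,z_0)$ with $\|x_0\|\ge T$, Algorithm LS($\tau$) has $G_k=\nabla^2f(x_k)$, $Q_k\succ0$ and $\|r(w_k)\|>K$ for all $k$. It never stops, and $\{x_k\}$ converges to a point $x_\infty\in B_0$ with $\|\nabla F_0(x_\infty)\|>K$.*

*Proof.* Take $f$ from (3.7) with $\|b\|\le b_0$, and put $T=T_2+\|\hat x\|$. The center of $B_0$ has a coordinate equal to $-R\le-K-1$, which gives the claim about the distance.

The function $f-f_1$ is convex and nonnegative, has a bounded Hessian, and vanishes on $B(\bar x,T_0)$. So Lemma 3.2 gives (i) and the Hessian bounds in (ii). Since $x^*>0$, $\nabla f(x^*)=\nabla q(x^*)=0$ and $f$ is strongly convex on the feasible set, $x^*$ is the unique solution.

Let $\|x_0\|\ge T$. Lemma 3.5 describes the first iteration. Lemma 3.4 describes the second, although $f$ now contains the term $\Lambda'\Xi$. Indeed, this term vanishes near $x_1$ and on $\Omega$, and it can only increase the values at the rejected trial points. Thus $x_2\in\Omega$, and $(x_2,z_2)$ has the mixed pattern $\hat s$ by Lemma 2.2.

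The point $x_2$ is a continuous function of $(x_0,z_0,b)$. For fixed $(x_0,z_0)$, it is an injective affine function of $b$, so the set of $b$ with $x_2\in Z$ is a Lebesgue null set. By Tonelli's theorem, we can choose $b$ such that $x_2\notin Z$ for $\pi$-almost every $(x_0,z_0)$ with $\|x_0\|\ge T$. Assertion (iii) now follows from Lemma 3.3 and (3.1). □

The measure $\pi$ may be Lebesgue measure in $(x_0,z_0)$. It may also be Lebesgue measure in $x_0$ combined with any Borel rule for the initial multipliers, such as $z_0=0$ or $z_0=\lambda(x_0)$. The values $\tau=1$, $\rho=10$, $\mu=1$, $\beta=0.5$ and $\varepsilon_0=10^{-6}$ of the first inner iteration in [5, Section 4] are covered. The optimal multipliers are zero, so the failure is unrelated to the insufficient penalty parameters observed in [5, Table 2].

The theorem is sharp in two respects. First, $\delta$ cannot be replaced by zero for the rule of [5]. If $f$ is convex and $F_0$ is strongly convex, then $\{x_k\}$ is bounded and $Q_k\succeq D(x_k,z_k)$ is uniformly positive definite by (2.5), so Theorem 2.1 applies. Second, $\tau$ cannot be zero, because Algorithm LS(0) is the ordinary damped Newton method for $F_0$ after one iteration.

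The example also applies to the method of [4] with exact linear solves. That method is Algorithm LS(1), apart from its stopping test, with $l_1$ weight $\rho/2$, smooth part $f(x)-\frac\rho2\sum_ix_i$ and dual variables $1-2z_i/\rho$. Hence strong convexity of the smooth part in [4, Theorem 1] cannot be replaced by strong convexity of the whole smoothed objective.

## 4 Modified Algorithm and Its Global Convergence

In the example, the multipliers keep jumping while the primal step sizes tend to zero. Safeguards that pull multipliers toward their primal estimates are familiar from interior point methods (see [10]). Theorem 3.6 shows that contracting the box by a fixed positive factor does not suffice. We now show that a complete reset does, even if it is applied only after short steps. We return to the general problem (1.1).

**Algorithm RLS.** Fix $\tau\in[0,1]$ and $\alpha_{\min}\in(0,1]$. Perform Algorithm LS($\tau$). Whenever $\alpha_k<\alpha_{\min}$, overwrite the multipliers obtained in Step 4 by

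$$y_{k+1}=-g(x_{k+1})/\mu,\qquad z_{k+1}=\lambda(x_{k+1}).\qquad\square$$

Iterations with unit step size are left unchanged. The next theorem assumes no uniform lower bound on the eigenvalues of $Q_k$.

**Theorem 4.1.** *Suppose that $F_0$ is strongly convex and that $\{G_k\}$ is bounded. Then Algorithm RLS stops after finitely many iterations for every starting point and every $\varepsilon'>0$.*

*Proof.* Suppose that $\|r(w_k)\|>\varepsilon'$ for all $k$. A reset minimizes $F$ with respect to $y$, so

$$F(x_{k+1},y_{k+1})\le F(x_k,y_k)-\varepsilon_0\alpha_kN_k$$

holds at every iteration. Since $F_0$ is coercive, the sequences $\{x_k\}$, $\{y_k\}$ and $\{Q_k\}$ are bounded, and $\sum_k\alpha_kN_k<\infty$. Also,

$$\|\nabla F_0(x_k)\|^2\le\|Q_k\|\,N_k. \tag{4.1}$$

We distinguish two cases.

(i) Suppose that infinitely many iterates $w_k$ are produced by a reset. At such an iterate, the Newton matrix with the exact Hessian equals $\nabla^2F_0(x_k)$, and Step 2 accepts it. Moreover, $r(w_k)=(\nabla F_0(x_k),0,0)$. Along these indices, $N_k$ is bounded away from zero by (4.1), and $(\Delta x_k,\Delta y_k)$ is bounded by strong convexity. Since $\nabla F$ is uniformly continuous on bounded sets, $\alpha_k$ is bounded away from zero along them as well. This contradicts $\sum_k\alpha_kN_k<\infty$.

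(ii) Otherwise $\alpha_k\ge\alpha_{\min}$ for all large $k$, and hence $N_k\to0$. Then $g(x_k)+\mu y_k\to0$, and (4.1) shows that $x_k$ tends to the minimizer of $F_0$. It follows that $\Delta x_k=(x_{k+1}-x_k)/\alpha_k\to0$. By (2.2) and (2.5), we obtain $z_k+\Delta z_k-\lambda(x_{k+1})\to0$. The projection in Step 4 is nonexpansive and fixes $\lambda(x_{k+1})$, so $z_k-\lambda(x_k)\to0$. The first component of $r(w_k)$ equals

$$\nabla F_0(x_k)-\frac1\mu A(x_k)^T(g(x_k)+\mu y_k)-(z_k-\lambda(x_k)).$$

Thus $r(w_k)\to0$, which is again a contradiction. □

## 5 Conclusions

Uniform positive definiteness in the convergence theorem of Igarashi and Yabe cannot be weakened to positive definiteness, even with exact Hessians and a strongly convex merit function. For fixed parameters with $\varepsilon_0<1/2$, the box rule for the multipliers can cause false convergence from almost every starting point outside a bounded set. Resetting the multipliers after short steps excludes this behavior when $F_0$ is strongly convex and $\{G_k\}$ is bounded. Our analysis assumes exact arithmetic, and we do not claim that the failure survives perturbations of $f$ or $\mu$. Whether it can occur with a polynomial objective, or with fewer than eight variables, is left open.
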